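\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\UU}{\mathbb U}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
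\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\plo}{\underline\psi}
\newcommand{\pup}{\overline\psi}

\title{Exact Conditions and Minimal Penalties for Consistent Order Selection in Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study selection of the number of factors by penalized Gaussian likelihood over a finite family of possibly misspecified factor models. Nguyen and Hirose (2026) proved that all sublinear penalties with gaps dominating $\log\log n$ are strongly consistent, assuming compact classes, a common pseudo-true covariance set, and a quadratic margin. We replace these three assumptions by a condition that is necessary and sufficient, and we identify the minimal penalty with its constant. Both results follow from an exact law of the iterated logarithm for the likelihood gain, which holds for every iid law with finite fourth moments and nonsingular covariance. For exploratory families the condition always holds, provided that any bound on the squared loading norm is at least the total variance. The Bayesian information criterion (BIC) is then strongly consistent for the dense family at every covariance matrix, as is the Hannan--Quinn criterion for Gaussian data. For confirmatory families the condition can fail. Explicit examples show that the BIC can be inconsistent despite a common pseudo-true covariance, and that it can be weakly but not strongly consistent.
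\end{abstract}

\paragraph{Keywords.} Bayesian information criterion; factor analysis; law of the iterated logarithm; minimal penalty; misspecification; subanalytic geometry.

\section{Introduction}

Factor analysis describes the covariance of $p$ observed variables by
\[
\Sigma=\Lambda\Lambda^\top+\Psi,
\]
where the loading matrix $\Lambda$ has few columns and $\Psi$ is diagonal or spherical. The number of columns is commonly chosen by an information criterion, such as the BIC of \citet{Schwarz} or the criterion of \citet{HQ}. The classical consistency theory under misspecification \citep{Nishii,Vuong,SW} expands the likelihood about an identified parameter with nonsingular Hessian. A model with redundant factors usually has no such parameter.

\citet{NH} overcome this difficulty by arguing in covariance space. Their target is the smallest order that attains the best Gaussian Kullback--Leibler approximation. Their Theorem~3.1 shows that this order is eventually selected, almost surely, by every $o(n)$ penalty whose relevant gaps dominate $\log\log n$. Besides fourth moments, it assumes that the classes are compact, that all optimal models have the same set of pseudo-true covariances, and that the population criterion falls off quadratically from that set. They ask about verifying or replacing conditions of this kind and about the minimal penalty. Their theorem does not decide the Hannan--Quinn criterion.

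The closest result on minimal penalties is due to \citet{GvH}. For nested models containing the true density, they express the iterated-logarithm constant of the likelihood ratio through limits of normalized scores, and they observe that it equals one in regular models. Under misspecification the optimal models need not meet at a single distribution, and their likelihood ratio can grow like a power of $n$. That description is then unavailable.

Our main contribution is an exact result for this general case. Let $h(u)\in[0,\infty]$ be the second-order gain of a larger optimal model over a smaller one when the standardized first two moments are perturbed in the direction $u$. Here $u$ ranges over the unit sphere $\UU$ of a Euclidean space $\R^D$. We prove that the upper limit of the likelihood gain divided by $\log\log n$ is almost surely
\begin{equation}\label{eq:intro}
\kappa=2\inf\Big\{a>0:\int_{\UU}(h-a)_+\,d\HH^{D-3}<\infty\Big\},
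\end{equation}
where $\HH^{D-3}$ is Hausdorff measure of codimension two in $\UU$. The conclusion of Nguyen and Hirose holds if and only if these constants are finite, and the same formula gives the minimal penalty. Their assumptions imply that $h$ is bounded.

Three consequences deserve mention. First, their two geometric assumptions can be deleted for exploratory families, provided that the loading bound is absent or not too small. Second, for a Gaussian model with $q_*$ regularly identified factors, the minimal penalty is $(p-q_*)^{-1}\log\log n$ per parameter, which lies strictly below the Hannan--Quinn penalty. Third, weak and strong consistency of the BIC can differ. We construct pairs of confirmatory models, indexed by $r\ge1$, for which the BIC is weakly consistent exactly when $r\ge2$ and strongly consistent exactly when $r\ge4$.

Section~\ref{sec:notation} sets up the models and defines the quantities in \eqref{eq:intro}. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} relates them to other work. The appendices contain the proofs.

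\section{Notation and technical preliminaries}\label{sec:notation}

\subsection{Mathematical setup and notation}

The observations $X_1,X_2,\dots\in\R^p$ are iid with mean $\mu_0$ and covariance $\Sigma_0$. We write $\mathbb S^p$ for the symmetric matrices, $\mathbb S^p_{++}$ for the positive definite ones, $\preceq$ for the Loewner order, and $\|\cdot\|_F$ for the Frobenius norm. The subscript $+$ denotes the positive part of a number or of a symmetric matrix. We abbreviate $L_n=\log\log n$.

In $\R^D$, the norm is $|\cdot|$, closed balls are $B(z,r)$, the closed unit ball is $\BB$, and its boundary is $\UU$. The closed $\delta$-neighbourhood of a set $E$ is $E^\delta$, and $\HH^d$ is $d$-dimensional Hausdorff measure.

A set or function is called \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes. It is closed under Boolean operations and projections, hence under maxima and limits \citep{DM}.

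\subsection{Structured factor-analysis covariance classes}

Model $k\in\{1,\dots,m\}$ has an order $q_k$, a support $E_k\subseteq\{1,\dots,p\}\times\{1,\dots,q_k\}$, and either diagonal or spherical errors. It is \emph{dense} if its support is full. Put $q_{\max}=\max_kq_k$, and fix
\[
0\le\plo<\pup\le\infty,\qquad 0\le M\le\infty .
\]
The class $\FF_k$ consists of the positive definite matrices $\Lambda\Lambda^\top+\Psi$ such that $\Lambda\in\R^{p\times q_k}$ vanishes off $E_k$, $\|\Lambda\|_F\le M$, and $\Psi$ is of the prescribed type with diagonal entries between $\plo$ and $\pup$. \citet{NH} take $\plo>0$ and $\pup,M<\infty$, which we call the \emph{compact case}. We also allow unrestricted estimation, including zero error variances.

\subsection{Gaussian quasi-likelihood and population quantities}

Let $S_n$ be the sample covariance, centred at the sample mean and with divisor $n$. Define
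\[
Q_S(\Sigma)=-\tfrac12\{\log\det\Sigma+\tr(S\Sigma^{-1})\},\qquad
v_k(S)=\sup_{\Sigma\in\FF_k}Q_S(\Sigma).
\]
Up to a term common to all models, the log-likelihood of model $k$ maximized over mean and covariance is $T_{k,n}=nv_k(S_n)$.

\begin{proposition}[Regularity of the value functions]\label{prop:value}
Let $\Sigma_0\in\mathbb S^p_{++}$. On a closed ball about $\Sigma_0$, each supremum $v_k(S)$ is attained, and $v_k$ is Lipschitz and definable.
\end{proposition}

Let $\GG_k$ be the set of maximizers of $Q_{\Sigma_0}$ in $\FF_k$, and let $K_*$ be the set of indices maximizing $v_k(\Sigma_0)$. The \emph{pseudo-true order} is $q_*=\min_{k\in K_*}q_k$. We split $K_*$ into
\[
K_0=\{k\in K_*:q_k=q_*\},\qquad K_+=\{k\in K_*:q_k>q_*\}.
\]

\subsection{Technical assumptions}

We keep the labels of \citet{NH}. Only the first condition is assumed in our theorems.
\begin{enumerate}[label=(M\arabic*)]
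\item $\Sigma_0\in\mathbb S^p_{++}$ and $\EE|X_1|^4<\infty$.
\item The sets $\GG_k$, $k\in K_*$, are all equal to one set $\GG_*$.
\item For each $k\in K_*$ there is $c>0$ with $Q_{\Sigma_0}(\Sigma)\le v_k(\Sigma_0)-c\dist(\Sigma,\GG_*)^2$ for all $\Sigma\in\FF_k$ near $\GG_*$.
\end{enumerate}

\subsection{Gain functions}

Under (M1), the vector
\[
\xi_i=\big(X_i-\mu_0,\ (X_i-\mu_0)(X_i-\mu_0)^\top-\Sigma_0\big)\in\R^p\times\mathbb S^p
\]
is centred and square integrable. Put $D=\max\{3,p(p+3)/2\}$. Fix a linear map $A=(A_1,A_2):\R^D\to\R^p\times\mathbb S^p$ such that $AA^*$ is the covariance operator of $\xi_1$, which may be singular. Set
\[
S(z)=\Sigma_0+A_2z-(A_1z)(A_1z)^\top .
\]

\begin{proposition}[Random-walk representation]\label{prop:walk}
Assume {\rm(M1)}. On an extension of the probability space there are iid centred vectors $Y_i\in\R^D$ with identity covariance such that $S_n=S(W_n/n)$, where $W_n=Y_1+\dots+Y_n$.
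\end{proposition}

\begin{definition}[Critical constant and codimension]
A \emph{gain function} is a nonnegative Lipschitz definable function $g$ on a closed ball about $\Sigma_0$, with $g(\Sigma_0)=0$. Its \emph{second-order gain} and \emph{critical constant} are
\begin{align*}
h_g(x)&=\limsup_{t\downarrow0,\ x'\to x}\frac{g(S(tx'))}{t^2}\in[0,\infty],\qquad x\in\R^D,\\
\kappa(g)&=2\inf\Big\{a>0:\int_\UU(h_g-a)_+\,d\HH^{D-3}<\infty\Big\},
\end{align*}
with $\inf\varnothing=\infty$. We write $e(g)$ for the codimension in $\UU$ of $\{u\in\UU:h_g(u)=\infty\}$, with $e(g)=\infty$ if this set is empty.
\end{definition}

The function $h_g$ is definable, upper semicontinuous, and positively homogeneous of degree two. By Proposition~\ref{prop:value}, $(v_k-v_j)_+$ is a gain function for $k,j\in K_*$. We denote its critical constant by $\kappa_{kj}$.

\section{Main results}\label{sec:main}

Given deterministic penalties $a_{k,n}$, let $\widehat q_n$ be the order of a model maximizing $T_{k,n}-a_{k,n}$. Ties are resolved by any rule, as is the choice for the almost surely finitely many $n$ with $S_n$ singular. With $a_n^*=\min_{j\in K_0}a_{j,n}$, the penalty conditions of \citet{NH} are
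\begin{enumerate}[label=(P\arabic*)]
\item $a_{k,n}=o(n)$ for all $k$;
\item $a_{k,n}-a_n^*\to\infty$ for all $k\in K_+$;
\item $L_n/(a_{k,n}-a_n^*)\to0$ for all $k\in K_+$.
\end{enumerate}

\begin{theorem}[Exact condition for consistency]\label{thm:main}
Assume {\rm(M1)}. The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\widehat q_n\to q_*$ almost surely for every penalty system satisfying {\rm(P1)--(P3)}.
\item $\kappa_{kj}<\infty$ for all $k\in K_+$ and $j\in K_0$.
\end{enumerate}
When they hold, $\widehat q_n\to q_*$ almost surely under {\rm(P1)} and the weaker gap condition
\begin{equation}\label{eq:gap}
\liminf_{n\to\infty}\frac{a_{k,n}-a_n^*}{\log\log n}>\max_{j\in K_0}\kappa_{kj}\qquad\text{for all }k\in K_+ .
\end{equation}
\end{theorem}

The theorem rests on the following description of the gain. For $g=(v_k-v_j)_+$, the statistic $ng(S_n)$ is $(T_{k,n}-T_{j,n})_+$.

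\begin{theorem}[Fluctuations of the gain]\label{thm:lil}
Assume {\rm(M1)} and let $g$ be a gain function. There is $\gamma>0$ such that the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Whether or not $\kappa(g)$ is finite,
\[
\limsup_{n\to\infty}\frac{ng(S_n)}{\log\log n}=\kappa(g)\qquad\text{almost surely.}
\]
\item If $e(g)\le2$, then almost surely $ng(S_n)>n^\gamma$ infinitely often.
\item If $e(g)\ge1$, then $ng(S_n)=O_\PP(1)$. If $e(g)=0$, then $\liminf_n\PP\{ng(S_n)>n^\gamma\}>0$.
\end{enumerate}
\end{theorem}

The measure $\HH^{D-3}$ reflects the recurrence of random walks in dimensions one and two. Informally, a set of directions of codimension one is visited at the full iterated-logarithm distance, so it contributes to $\kappa$ as an open set would. A set of codimension two is visited more rarely, and matters only if $h_g$ is not integrable on it. Sets of higher codimension do not contribute.

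\begin{remark}[The theorem of Nguyen and Hirose]\label{rem:NH}
In the compact case, (M2) and compactness extend the inequality in (M3) to all of $\FF_k$, with a smaller $c$. Let $k,j\in K_*$, and let $\Sigma\in\FF_k$ be at distance $\delta$ from $\GG_*\subseteq\FF_j$. Comparison with a nearest point of $\GG_*$ gives
\[
Q_S(\Sigma)-v_j(S)\le-c\delta^2+C\delta\|S-\Sigma_0\|_F\le C'\|S-\Sigma_0\|_F^2 .
\]
The second-order gain is therefore bounded on $\UU$, and $\kappa_{kj}<\infty$. Thus Theorem~\ref{thm:main} contains Theorem~3.1 of \citet{NH}, from whose proof this inequality is taken.
\end{remark}

\subsection{Minimal penalties and consistency of the BIC}

Consider penalties $a_{k,n}=b_nd_k$ with fixed weights $d_k$ and $0\le b_n=o(n)$. The BIC has $b_n=\frac12\log n$, and the Hannan--Quinn criterion has $b_n=\log\log n$. If $K_+$ is empty, every such penalty is strongly consistent, so suppose in this subsection that it is not.

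The weights are \emph{order-separating} if $d_k>\min_{j\in K_0}d_j$ for all $k\in K_+$. We call them \emph{fully separating} if $d_k>d_j$ for all $k\in K_+$ and $j\in K_0$. The two notions agree when there is one model of each order. For order-separating weights, define the gain function
\[
g_*=\max_{k\in K_+}\ \min_{j\in K_0:\,d_j<d_k}\frac{(v_k-v_j)_+}{d_k-d_j}.
\]

\begin{corollary}[Minimal penalty]\label{cor:minimal}
Assume {\rm(M1)}. If the weights are order-separating and $\liminf b_n/L_n>\kappa(g_*)$, then $\widehat q_n\to q_*$ almost surely. If they are fully separating and $\limsup b_n/L_n<\kappa(g_*)$, then almost surely $\widehat q_n>q_*$ infinitely often.
\end{corollary}

\begin{corollary}[BIC]\label{cor:bic}
Assume {\rm(M1)} and fully separating weights. The BIC order converges to $q_*$ in probability if and only if $e(g_*)\ge1$. It converges almost surely if $\kappa(g_*)<\infty$. If $e(g_*)\le2$, it almost surely exceeds $q_*$ infinitely often.
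\end{corollary}

\subsection{Exploratory families}

Call a family \emph{exploratory} if $q_{\max}\le p$ and it contains a dense model of order $q_{\max}$, whose errors are diagonal unless all candidates are spherical. The other candidates may have any supports. With $\widetilde X=\Sigma_0^{-1/2}(X_1-\mu_0)$, put
\[
\omega=\tfrac12\max\big\{\operatorname{Var}(\widetilde X^\top B\widetilde X):B\in\mathbb S^p,\ \|B\|_F=1\big\}.
\]
This constant is finite under (M1) and equals one for Gaussian data.

\begin{theorem}[Consistency without geometric assumptions]\label{thm:efa}
Assume {\rm(M1)}, and consider an exploratory family with $\tr\Sigma_0\le M^2\le\infty$. If $K_+\ne\varnothing$, then {\rm(M2)} and {\rm(M3)} hold with
\[
\GG_*=\{\Sigma_*\},\qquad\Sigma_*=\plo I+(\Sigma_0-\plo I)_+,
\]
and $\kappa_{kj}\le\omega$ for all $k,j\in K_*$. In every case, $\widehat q_n\to q_*$ almost surely whenever {\rm(P1)} holds and $\liminf(a_{k,n}-a_n^*)/L_n>\omega$ for all $k\in K_+$.
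\end{theorem}

The \emph{dense family} consists of the dense models of orders $0,\dots,q_{\max}\le p-1$ with a common error type. Its usual weights are $d_q=pq-q(q-1)/2+d_0$, where $d_0=p$ for diagonal errors and $d_0=1$ for spherical errors.

\begin{corollary}[Dense families]\label{cor:dense}
Assume {\rm(M1)} and $M^2\ge\tr\Sigma_0$, and consider the dense family with its usual weights.
\begin{enumerate}[label={\rm(\roman*)}]
\item The penalty $b_nd_q$ is strongly consistent if $b_n=o(n)$ and $\liminf b_n/L_n>\omega/(p-q_*)$. In particular, the BIC is always strongly consistent. The Hannan--Quinn criterion is strongly consistent whenever $\omega<2$, and hence for every Gaussian law.
\item Suppose that the data are Gaussian, $q_*<q_{\max}$, and $d_{q_*}<p(p+1)/2$. Suppose that $\Sigma_0=\Lambda_0\Lambda_0^\top+\Psi_0$ is a representation in the model of order $q_*$, with error variances strictly between $\plo$ and $\pup$. Assume the condition of \citet{AR}: after any one row of $\Lambda_0$ is deleted, two disjoint sets of rows of rank $q_*$ remain. Then $\kappa(g_*)=1/(p-q_*)$, so the constant in {\rm(i)} cannot be lowered.
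\end{enumerate}
\end{corollary}

\subsection{Confirmatory families}

Without a dense model of maximal order, every codimension can occur. Fix $r\ge1$ and $p=2r+4$, and let the data be Gaussian with the four-block covariance
\[
\Sigma_0=B_0\oplus2I_r\oplus\tfrac12I_r\oplus(2p),\qquad
B_0=\begin{pmatrix}2&\sqrt{2/3}&\sqrt2\\ \sqrt{2/3}&10/3&0\\ \sqrt2&0&2\end{pmatrix}.
\]
We compare two models with spherical errors, $\plo=1/2$, $\pup=1$, and a sufficiently large finite $M$.
\begin{itemize}
\item Model 1 has two factors, supported on block 1 and on block 2.
\item Model 2 has four factors, supported on block 1, on the first variable of block 1, on the first variable of block 2, and on block 3.
\end{itemize}
The weights are the parameter counts $r+4$ and $r+6$.

\begin{proposition}[Three regimes for the BIC]\label{prop:example}
In this family both models are optimal, $q_*=2$, and $e(g_*)=r-1$.
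\begin{enumerate}[label={\rm(\roman*)}]
\item If $r=1$, then {\rm(M2)} holds, but the BIC is not weakly consistent.
\item If $r\in\{2,3\}$, the BIC is weakly consistent, but almost surely selects four factors infinitely often.
\item If $r\ge4$, then {\rm(M2)} fails, but $\kappa(g_*)=0$. The BIC is strongly consistent, and so is the multiplier $b_n=c\log\log n$ for every $c>0$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{The common-projection and margin conditions}

\citet{NH} illustrate failures of (M2) and (M3) with abstract sets of covariance matrices. Proposition~\ref{prop:example} gives examples inside their own class of factor models. Part (i) shows that (M3) cannot simply be omitted from their theorem. Part (iii) shows that their hypotheses are strictly stronger than condition (b) of Theorem~\ref{thm:main}, even in the compact case.

Theorem~\ref{thm:efa} explains why these failures do not arise in exploratory work. If an unrestricted extra factor brings no improvement, then the fit is already optimal among all matrices $\Sigma\succeq\plo I$. The idea that a rank-deficient optimum certifies global optimality is familiar from semidefinite programming \citep{BM}, and \citet{Leroux} uses an analogous fact for mixtures. Here $Q_{\Sigma_0}$ is not concave in $\Sigma$, so we identify the optimum directly.

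\subsection{Iterated logarithms and minimal penalties}

The separate treatment of suboptimal and overfitted models follows \citet{Nishii}, \citet{Keribin}, and \citet{NH}. For correctly specified spherical models, strong consistency with penalties dominating $\log\log n$ goes back to \citet{ZKB}. Under correct specification, $h_g$ is governed by the tangent cones that \citet{Drton} uses for weak limits of likelihood ratios, and Corollary~\ref{cor:dense}(ii) agrees with the constant one found by \citet{GvH}.

Theorem~\ref{thm:lil} additionally covers discontinuous and infinite second-order gains, where sets of directions of surface measure zero can decide consistency. Its hitting estimates use classical occupation-time and second-moment arguments. The role of codimension two comes from planar recurrence, as studied by \citet{DE} and \citet{Spitzer}.

\subsection{Other criteria and asymptotic regimes}

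The singular BIC of \citet{DP} approximates marginal likelihoods. The relevant learning coefficients are studied by \citet{DrtonFA} for factor analysis and by \citet{DMW} for spherical and partitioned errors. \citet{Mendes} proves consistency in probability for BIC-type penalties under nonidentifiability and dependence. \citet{BaiNg} and \citet{BCF} let the dimension diverge. These works address different questions from the almost-sure threshold under misspecification considered here.

\subsection{Limitations and extensions}

The dimension and the candidate family are fixed. Condition (b) of Theorem~\ref{thm:main} is necessary for consistency of the whole class (P1)--(P3), and we do not claim that it is necessary for the BIC alone. In particular, Corollary~\ref{cor:bic} does not decide strong consistency when $e(g_*)\ge3$ and $\kappa(g_*)=\infty$.

The proofs of Theorems~\ref{thm:main} and~\ref{thm:lil} use the factor structure only through Proposition~\ref{prop:value}. They therefore apply to any finite family of nonempty semialgebraic covariance classes that are closed in $\mathbb S^p_{++}$.

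\appendix

\section{Proofs of preliminary propositions}

\subsection{Proof of Proposition~\ref{prop:value}}

The identity $\tr\Sigma=\|\Lambda\|_F^2+\tr\Psi$ shows that a convergent sequence in $\FF_k$ has bounded parameters. Hence $\FF_k$ is closed in $\mathbb S^p_{++}$. It is also nonempty and semialgebraic.

On a small closed ball about $\Sigma_0$ we have $S\succeq\alpha I$ for some $\alpha>0$, and $v_k$ is bounded below. If $\sigma_i$ are the eigenvalues of $\Sigma$, then $-2Q_S(\Sigma)\ge\sum_i(\log\sigma_i+\alpha/\sigma_i)$. The supremum may therefore be restricted to a set $\{cI\preceq\Sigma\preceq CI\}$ that does not depend on $S$. On this compact set, $Q_S(\Sigma)$ is continuous, jointly definable, and Lipschitz in $S$ uniformly in $\Sigma$. The assertions follow.\qed

\subsection{Proof of Proposition~\ref{prop:walk}}

Let $A^\dagger$ be the Moore--Penrose inverse of $A$, and let $Z_i$ be iid standard normal vectors independent of the data. Put $Y_i=A^\dagger\xi_i+(I-A^\dagger A)Z_i$. Its covariance is $A^\dagger A+(I-A^\dagger A)=I$. Since $\xi_i$ lies almost surely in the range of $A$, we have $AY_i=\xi_i$. The formula for $S_n$ is then the usual correction for centring at the sample mean.\qed

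\section{Auxiliary lemmas and technical results}

Fix a gain function $g$ and write $h=h_g$. Let $\varphi=g\circ S$ on a small closed ball about $0$, and extend it to $\R^D$ by composing with the projection onto that ball. Then $\varphi$ is nonnegative, definable and Lipschitz. Put
\[
\varphi_t(x)=\varphi(tx)/t^2,\qquad G_n=n\varphi(W_n/n).
\]
Almost surely $G_n=ng(S_n)$ for all large $n$. The maps $w\mapsto n\varphi(w/n)$ have a common Lipschitz constant, so moving $W_n$ by a bounded amount changes $G_n$ by a bounded amount. Positive constants $c,C$ may change from line to line.

\subsection{Definable sets}

A \emph{Lipschitz $d$-graph} is the graph of a Lipschitz map from a $d$-dimensional linear subspace of $\R^D$ to its orthogonal complement. We use the following known facts. The first two are in \citet{DM}. The third is the decomposition into $L$-regular cells of \citet{Kurdyka}, combined with extension of Lipschitz maps.
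\begin{enumerate}[label=(D\arabic*)]
\item A definable set is a finite disjoint union of definable $C^1$ submanifolds. In a definable family of sets, the number of connected components is bounded.
\item A bounded definable function of $t>0$ has a limit as $t\downarrow0$. If the limit is zero, the function is $O(t^\eps)$ for some $\eps>0$.
\item A bounded definable set of dimension at most $d$ is a finite union of definable sets, each contained in a Lipschitz $d$-graph. In particular, its $\HH^d$ measure is finite.
\end{enumerate}

\begin{lemma}[Volumes of neighbourhoods]\label{lem:volume}
If $P$ ranges over a definable family of subsets of a fixed ball in $\R^d$, then $\vol(P^\delta)\le\vol(P)+C\delta$ for $0<\delta\le1$.
\end{lemma}

\begin{proof}
Thicken $P$ by $[-2\delta,2\delta]$ in each coordinate direction in turn. The result contains $P^\delta$. The intermediate sets form definable families, so they meet each line in a bounded number of intervals. By Fubini's theorem, each step adds volume at most $C\delta$.
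\end{proof}

\begin{lemma}[Approximation at a power rate]\label{lem:power}
There is $\eps\in(0,1)$ such that, for all small $t$, all $0<\lambda\le t^{-\eps}$ and all $x\in\BB$:
\begin{enumerate}[label={\rm(\alph*)}]
\item if $\varphi_t(x)\ge\lambda$, then $h(x')\ge\lambda-t^\eps$ for some $x'\in\BB\cap B(x,t^\eps)$;
\item if $h(x)\ge\lambda$, then $\varphi_t(x')\ge\lambda-t^\eps$ for some $x'\in\BB\cap B(x,t^\eps)$.
\end{enumerate}
Moreover, let $\pi$ be a fixed orthogonal projection, let $E\subseteq\BB\cap\{h\ge\lambda\}$ be definable, and let $B$ be a ball containing $\BB\cap E^{t^\eps}$. With volume measured in the range of $\pi$,
\begin{equation}\label{eq:transfer}
\vol\pi\{x\in\BB\cap B:\varphi_t(x)\ge\lambda-t^\eps\}\ge\vol\pi(E)-Ct^\eps,
\end{equation}
where $C$ does not depend on $t,\lambda,E,B$.
\end{lemma}

\begin{proof}
Consider the compact sets
\[
\Gamma_t=\{(x,y)\in\BB\times[0,1]:y\ge1/(1+\varphi_t(x))\}.
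\]
By (D2), the $1$-Lipschitz functions $\dist(\cdot,\Gamma_t)$ converge pointwise, hence uniformly, on $\BB\times[0,1]$. Thus $\Gamma_t$ converges in Hausdorff distance to the set of its limit points, which is
\[
\Gamma_0=\{(x,y)\in\BB\times[0,1]:y\ge1/(1+h(x))\}.
\]
Restricting $x'$ to $\BB$ does not change the upper limit that defines $h$, because $\varphi_t(x')=|x'|^2\varphi_{t|x'|}(x'/|x'|)$.

The Hausdorff distance is definable in $t$. By (D2) it is at most $t^{4\eps}$ for some $\eps\in(0,1)$ and all small $t$. Apply this to the point $(x,1/(1+\lambda))$, in either direction. If $0<y'\le1/(1+\lambda)+t^{4\eps}$, then
\[
1/y'-1\ge\lambda-(1+\lambda)^2t^{4\eps}\ge\lambda-t^\eps ,
\]
which gives (a) and (b).

By (b), $\pi(E)$ lies in the $t^\eps$-neighbourhood of the projected set in \eqref{eq:transfer}. That set belongs to a definable family indexed by $t$, the level and the ball. Lemma~\ref{lem:volume} gives \eqref{eq:transfer}.
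\end{proof}

\subsection{Random-walk bounds}

We use two classical results.
\begin{enumerate}[label=(R\arabic*)]
\item For any centred random walk in $\R^D$ with finite nonsingular covariance,
\[
\sup_z\PP(|W_n-z|\le1)\le Cn^{-D/2}.
\]
There is also $R_0\ge1$ such that, for every $b$ and all large $n$,
\[
\inf_{|z|\le b\sqrt n}\PP(|W_n-z|\le R_0)\ge c_bn^{-D/2}.
\]
Both bounds follow from the local limit theorem of \citet{Stone}, which covers lattice, nonlattice and mixed laws.
\item Let the covariance be the identity, put $\sigma_n=\sqrt{2nL_n}$, and interpolate $W$ linearly. Almost surely, the paths $s\mapsto W_{sn}/\sigma_n$ on $[0,1]$ are relatively compact in the uniform norm. Their limit points are the absolutely continuous $F$ with $F(0)=0$ and $\int_0^1|F'|^2\le1$ \citep{Strassen,Philipp}. In particular, $\limsup|W_n|/\sigma_n=1$.
\end{enumerate}
Square integrability and the Borel--Cantelli lemma also give
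\begin{equation}\label{eq:jumps}
\max_{i\le2N}|Y_i|\le\sqrt N\qquad\text{for all large $N$, almost surely.}
\end{equation}

\begin{lemma}[Upper hitting bound]\label{lem:upper}
Fix $b>0$ and $0<\alpha<\beta<1/2$, and put $r=N^\alpha$ and $s=N^\beta$. Let $\Gamma$ be a Lipschitz $(D-2)$-graph with constant at most $b$, let $z\in\R^D$, and let $l\ge1$. Let $\tau$ be the first $n\in[N,2N]$ such that
\[
W_n\in\Gamma^r\cap B(z,2s),\qquad|W_n|\ge(l-1)\sqrt N,\qquad\max_{i\le n}|Y_i|\le\sqrt N,
\]
with $\tau=\infty$ if there is none. For large $N$, uniformly in $\Gamma,z,l$,
\[
\PP(\tau<\infty)\le\frac{Ce^{-cl}}{\log N}\Big(\frac s{\sqrt N}\Big)^{D-2}.
\]
\end{lemma}

\begin{proof}
Let $U=\Gamma^r\cap B(z,(b+6)s)$. It is covered by $Cr^2s^{D-2}$ unit balls.

Suppose that $\tau<\infty$ and $r^2\le i\le s^2$. In the base of $\Gamma$, take a grid of mesh $3R_0$ within distance $\sqrt i$ of the projection of a point of $\Gamma$ nearest to $W_\tau$. Lift it to $\Gamma$, and add offsets of length at most $r/2$ from a grid of mesh $3R_0$ in the orthogonal plane. This yields at least $cr^2i^{(D-2)/2}$ points within $(b+3)\sqrt i$ of $W_\tau$. The balls of radius $R_0$ about them are disjoint and lie in $U$. By (R1) and the strong Markov property, $W_{\tau+i}\in U$ with conditional probability at least $cr^2/i$. Summing over $i$ gives
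\begin{equation}\label{eq:occupation}
cr^2\log N\ \PP(\tau<\infty)\le\sum_{n=N}^{3N}\PP(W_n\in U,\ \tau<\infty).
\end{equation}

Put $\widetilde W_n=\sum_{i\le n}Y_i\mathbf 1\{|Y_i|\le\sqrt N\}$ and $N'=\lfloor N/2\rfloor$. On $\{\tau<\infty\}$, at least one of
\[
\max_{n\le N'}|\widetilde W_n|,\qquad\max_{N'\le n\le2N}|\widetilde W_n-\widetilde W_{N'}|
\]
is at least $(l-1)\sqrt N/2$. Each truncated increment has mean of norm at most $D/\sqrt N$. The maximal form of Bernstein's inequality therefore bounds the probability of each of these two events by $Ce^{-cl}$.

For $n\ge N$, each event is independent of a block of at least $N'$ summands of $W_n$. Conditioning on all other increments and using (R1),
\[
\PP(W_n\in U,\ \tau<\infty)\le Ce^{-cl}r^2s^{D-2}N^{-D/2}.
\]
Substitute this into \eqref{eq:occupation}.
\end{proof}

\begin{lemma}[Lower hitting bound]\label{lem:lower}
Fix $b>0$ and $e\in\{1,2\}$, and put $d=D-e$. For each integer $i\in[N,2N]$, let $\mathcal T_i\subseteq B(0,b\sqrt N)$ have an orthogonal projection onto some $d$-dimensional subspace with volume at least $vN^{d/2}$. For large $N$, uniformly in $v>0$ and in the sets,
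\[
\PP\big(\dist(W_i,\mathcal T_i)\le R_0\text{ for some }i\in[N,2N]\big)\ge
\begin{cases}cv,&e=1,\\ cv/\log N,&e=2.\end{cases}
\]
\end{lemma}

\begin{proof}
Choose a maximal $3R_0$-separated subset of the projection, and one point of $\mathcal T_i$ above each of its points. The resulting set $\mathcal T_i'$ has at least $cvN^{d/2}$ points. It has at most $C\rho^d$ points in any ball of radius $\rho\ge1$. We claim that
\begin{equation}\label{eq:frostman}
\sup_y\PP\big(\dist(y+W_n,\mathcal T_i')\le R_0\big)\le Cn^{-e/2},\qquad n\ge1.
\end{equation}

Choose $b'$ so large that the law of $Y_1$ given $|Y_1|\le b'$ has nonsingular covariance. Condition on the positions and values of the increments of norm exceeding $b'$. Outside an event of exponentially small probability, at least $cn$ increments remain. Their centred sum $V$ satisfies
\[
\PP(|V-z|\le R_0)\le Cn^{-D/2}e^{-c|z|^2/n}.
\]
Indeed, one of the two halves of the sum must have norm at least $(|z|-R_0)/2$, and we apply Hoeffding's inequality to that half and (R1) to the other. Summing over the points of a translate of $\mathcal T_i'$, in shells of width $\sqrt n$, proves \eqref{eq:frostman}.

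Let $Z$ count the $i\in[N,2N]$ with $\dist(W_i,\mathcal T_i')\le R_0$. By (R1), and by \eqref{eq:frostman} with the Markov property,
\[
\EE Z\ge cvN^{1-e/2},\qquad\EE Z^2\le C\,\EE Z\sum_{n\le N}n^{-e/2}.
\]
Now use $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:lil}}

Write $d=D-2$, $\kappa=\kappa(g)$ and $\mm(\lambda)=\HH^{D-3}(\UU\cap\{h\ge\lambda\})$. The function $\mm$ is nonincreasing, and
\[
\int_\UU(h-a)_+\,d\HH^{D-3}=\int_a^\infty\mm(\lambda)\,d\lambda .
\]
Let $\eps$ be as in Lemma~\ref{lem:power}.

\paragraph{Step 1: the upper bound.}
Suppose that $\kappa<\infty$. Fix $a>\kappa/2$ and $\eta>0$. Then both $\mm(a)$ and $\int_a^\infty\mm$ are finite. For $\lambda\ge a$, consider the truncated cone
\[
\mathcal C_\lambda=\{x\in\BB:h(x)\ge\lambda|x|^2\}.
\]
By (D1) and polar integration, $\HH^d(\mathcal C_\lambda)=\mm(\lambda)/d$. Use (D3) to split $\mathcal C_a$ into finitely many definable pieces lying in Lipschitz $d$-graphs. The part of $\mathcal C_\lambda$ in a piece projects onto a subset of the base with volume at most $\mm(\lambda)/d$. By Lemma~\ref{lem:volume}, a $\delta$-separated subset of this projection has at most $C(\mm(\lambda)+\delta)\delta^{-d}$ points. Lifting to the graph, we find that each such part is covered by at most
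\begin{equation}\label{eq:cover}
C(\mm(\lambda)+\delta)\delta^{-d}
\end{equation}
balls of radius $\delta$, uniformly in $\lambda\ge a$ and $\delta\le1$.

Let $N=2^j$ be large. Let $\mathcal E_j$ be the event that $\max_{i\le2N}|Y_i|\le\sqrt N$ and that some $n\in[N,2N]$ satisfies
\[
|W_n|\le(1+\eta)\sigma_n,\qquad G_n>2(1+\eta)^3aL_n .
\]
For such an $n$, put
\[
R=\max(1,|W_n|/\sqrt n),\qquad l=\lceil R\rceil,\qquad t=R/\sqrt n,\qquad x=W_n/(R\sqrt n)\in\BB .
\]
Since $R^2\le2(1+\eta)^2L_n$ and $R\le l$,
\[
\varphi_t(x)=G_n/R^2\ge(1+\eta)\lambda_{j,l},\qquad\text{where }\lambda_{j,l}=a\max(1,L_N/l^2).
\]
Lemma~\ref{lem:power}(a) places $x$ within $t^\eps$ of $\mathcal C_{\lambda_{j,l}}$. This set is star-shaped, so $W_n$ is within $r=N^{1/2-\eps/3}$ of $l\sqrt{2N}\,\mathcal C_{\lambda_{j,l}}$. Also $|W_n|\ge(l-1)\sqrt N$.

Take $s=N^{1/2-\eps/6}$ and use \eqref{eq:cover} with $\delta=s/(l\sqrt{2N})$. Dilation preserves the Lipschitz constant of a graph, so Lemma~\ref{lem:upper} applies to each dilated ball. We obtain
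\[
\PP(\mathcal E_j)\le\frac Cj\sum_{l\ge1}l^de^{-cl}\big(\mm(\lambda_{j,l})+2^{-j\eps/6}\big).
\]
Since $L_N=\log j+\log\log2$, comparison with an integral gives
\[
\sum_j\frac{\mm(\lambda_{j,l})}j\le Cl^2\Big(\mm(a)+\frac1a\int_a^\infty\mm\Big).
\]
Thus $\sum_j\PP(\mathcal E_j)<\infty$. By (R2) and \eqref{eq:jumps}, $\limsup G_n/L_n\le2(1+\eta)^3a$ almost surely. Letting $\eta\downarrow0$ and $a\downarrow\kappa/2$ yields $\limsup G_n/L_n\le\kappa$.

\paragraph{Step 2: level sets of codimension at most one.}
We show that $\limsup G_n/L_n\ge2a$ almost surely whenever $a>0$ and $\mm(a)=\infty$.

In this case $\UU\cap\{h\ge a\}$ has dimension at least $D-2$, so it contains a $C^1$ submanifold of dimension $D-2$. The cone $\mathcal C$ over this submanifold, without its vertex, is a $C^1$ hypersurface on which $h(x)\ge a|x|^2$. Fix $\theta\in(0,1)$ and $x_0\in\mathcal C$ with $|x_0|=\theta$. Let $\nu$ be a unit normal at $x_0$, so that $\nu\perp x_0$, and let $\pi$ be the projection onto $\nu^\perp$. For small $\eta>0$ we have $B(x_0,5\eta)\subset\BB$. Within this ball, $\mathcal C$ is the graph over $\nu^\perp$ of a $\frac12$-Lipschitz function that vanishes on the ray through $x_0$.

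Let $\zeta$ be piecewise linear with $\zeta(0)=0$, $\zeta(1-\eta)=-\eta$ and $\zeta(1)=\eta$. For small $\eta$, the path $F(s)=sx_0+\zeta(s)\nu$ satisfies
\[
\int_0^1|F'|^2=\theta^2+\frac{\eta^2}{1-\eta}+4\eta<1 .
\]
By (R2), almost surely there are infinitely many $n_1$ for which $W_{sn_1}/\sigma_{n_1}$ is uniformly within $\eta/4$ of $F$. Such a path crosses $\mathcal C$ inside $B(x_0,2\eta)$ at some $s\in[1-\eta,1]$. Put $n=\lfloor sn_1\rfloor$. For large $n_1$ we have $1\le\sigma_{n_1}/\sigma_n\le1+\eta$, and $|Y_{n+1}|\le\sqrt n$ by \eqref{eq:jumps}. Since $\mathcal C$ is a cone, it follows that almost surely infinitely many $n$ are \emph{good}, in the sense that
\[
|W_n-\sigma_nx|\le\sqrt n\quad\text{for some }x\in\mathcal C\cap B(x_0,3\eta).
\]

Condition on the walk up to a large good time $n$, with such an $x$. Put
\[
\rho=\sqrt n/\sigma_n=(2L_n)^{-1/2},\qquad N=\lfloor\eta n\rfloor,\qquad\lambda=a(\theta-4\eta)^2 .
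\]
On $E=\mathcal C\cap B(x,\rho)$ we have $h\ge\lambda$, and $\vol\pi(E)\ge c\rho^{D-1}$. For $i\in[N,2N]$, let $t=\sigma_n/(n+i)$ and
\[
P_i=\{y\in B(x,2\rho):\varphi_t(y)\ge\lambda-t^\eps\}.
\]
Since $t^\eps=o(\rho^{D-1})$, \eqref{eq:transfer} gives $\vol\pi(P_i)\ge c\rho^{D-1}$. The sets $\mathcal T_i=\sigma_nP_i-W_n$ thus lie in $B(0,3\sqrt n)$ and have projections of volume at least $cn^{(D-1)/2}$. By Lemma~\ref{lem:lower} with $e=1$, with conditional probability at least $c>0$ some $W_{n+i}$ is within $R_0$ of $\sigma_nP_i$. For that $i$,
\[
G_{n+i}\ge(\lambda-t^\eps)\frac{\sigma_n^2}{n+i}-C\ge\frac{2\lambda}{1+3\eta}L_{n+i}.
\]

Apply this at successive good times, each chosen as the first that exceeds twice its predecessor. These are almost surely finite stopping times. L\'evy's conditional Borel--Cantelli lemma gives $\limsup G_n/L_n\ge2\lambda/(1+3\eta)$ almost surely. Let $\eta\downarrow0$ and then $\theta\uparrow1$.

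\paragraph{Step 3: level sets of codimension two.}
Let $E\subseteq\UU$ be definable with dimension at most $D-3$. Suppose that $0<\lambda_j\le4^{j\eps/4}$ for large $j$, and that
\[
\sum_j\frac{\mm_j}j=\infty,\qquad\text{where }\mm_j=\HH^{D-3}(E\cap\{h\ge\lambda_j\}).
\]
We claim that almost surely, for infinitely many $j$,
\begin{equation}\label{eq:visit}
G_n\ge\lambda_j/4-C\quad\text{for some }n\in[2\cdot4^j,3\cdot4^j].
\end{equation}

Apply (D3) to $\{su:\frac12\le s\le1,\ u\in E\}$. The subset on which $h(u)\ge\lambda_j$ has $\HH^d$ measure proportional to $\mm_j$, and $h\ge\lambda_j/4$ on it. One of finitely many fixed $d$-dimensional projections therefore maps this subset onto a set of volume at least $c\mm_j$. Put $N=4^j$. By \eqref{eq:transfer}, for $n\in[2N,3N]$ the set
\[
P_n=\{x\in\BB:\varphi_{1/\sqrt n}(x)\ge\lambda_j/4-1\}
\]
has a projection of volume at least $c\mm_j-CN^{-\eps/2}$. If $W_n$ is within $R_0$ of $\sqrt nP_n$, then \eqref{eq:visit} holds.

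Use Lemma~\ref{lem:lower} with $e=2$ and $\mathcal T_i=\sqrt{N+i}\,P_{N+i}-W_N$. Given the walk up to time $N$, the probability of \eqref{eq:visit} is at least $w_jI_j$, where
\[
w_j=\frac cj\big(\mm_j-CN^{-\eps/2}\big)_+,\qquad I_j=\mathbf 1\{|W_N|\le\sqrt{2DN}\}.
\]
Here $\sum w_j=\infty$, and $\EE I_j\ge1/2$ by Chebyshev's inequality.

It follows that $\sum w_jI_j=\infty$ with positive probability. Otherwise this sum would be bounded on some event of probability at least $3/4$, whereas its expectation over that event is at least $\sum w_j/4$. By L\'evy's lemma, \eqref{eq:visit} occurs infinitely often with positive probability. The Hewitt--Savage zero--one law proves the claim.

\paragraph{Step 4: conclusion.}
For (i), it remains to prove the lower bound, which is trivial if $\kappa=0$. Let $0<a<\kappa/2$, so that $\int_a^\infty\mm=\infty$. If $\mm(a)=\infty$, Step 2 gives $\limsup G_n/L_n\ge2a$. If $\mm(a)<\infty$, then $E=\UU\cap\{h\ge a\}$ has dimension at most $D-3$. For every $b>0$, the integral test shows that each tail of $\sum_j\mm(b\log j)/j$ diverges. Step 3 with $\lambda_j=b\log j$ then gives $\limsup G_n/L_n\ge b/4$ for every $b$. In both cases the upper limit is at least $2a$, which proves (i).

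For (ii), take a definable subset $E$ of $\UU\cap\{h=\infty\}$ with dimension exactly $D-3$. Step 3 with $\lambda_j=4^{j\eps/4}$ gives the assertion with $\gamma=\eps/5$.

For (iii), note that $G_n=\varphi_{1/\sqrt n}(W_n/\sqrt n)$. By the central limit theorem and Skorokhod's representation, there are copies $Z_n$ of $W_n/\sqrt n$ that converge almost surely to a standard normal vector $Z$. If $e(g)\ge1$, then $\limsup\varphi_{1/\sqrt n}(Z_n)\le h(Z)<\infty$ almost surely, so $G_n$ is tight.

If $e(g)=0$, then $\BB\cap\{h=\infty\}$ has positive volume. By \eqref{eq:transfer} with $\pi$ the identity, the set $\{x\in\BB:\varphi_{1/\sqrt n}(x)\ge n^{\eps/2}/2\}$ has volume bounded away from zero. Its dilation by $\sqrt n$ contains at least $cn^{D/2}$ points that are $3R_0$-separated. By (R1), $W_n$ is within $R_0$ of one of them with probability at least $c>0$. In that case $G_n\ge n^{\eps/2}/2-C>n^\gamma$.\qed

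\subsection{Proof of Theorem~\ref{thm:main}}

Almost surely $T_{k,n}/n\to v_k(\Sigma_0)$. Under (P1), the selected model therefore lies in $K_*$ for all large $n$.

Assume \eqref{eq:gap}. By Theorem~\ref{thm:lil}(i), almost surely for all large $n$,
\[
T_{k,n}-T_{j,n}<a_{k,n}-a_n^*\qquad\text{for all }k\in K_+,\ j\in K_0 .
\]
Each $k\in K_+$ then has a lower score than a least penalized member of $K_0$, and $\widehat q_n=q_*$. Under (b), conditions (P2) and (P3) imply \eqref{eq:gap}, so (b) implies (a).

Conversely, suppose that $\kappa_{kj}=\infty$ for some $k\in K_+$ and $j\in K_0$. By Theorem~\ref{thm:lil}(i), there are deterministic $3\le n_1<n_2<\cdots$ with
\[
\PP\Big(\max_{n_i<n\le n_{i+1}}\frac{T_{k,n}-T_{j,n}}{L_n}>i\Big)\ge1-2^{-i}.
\]
For $n_i<n\le n_{i+1}$, put $a_{j,n}=0$ and $a_{k,n}=\min(i,\log n)L_n$. Give every other model the penalty $n^{3/4}$. This system satisfies (P1)--(P3).

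By the Borel--Cantelli lemma, model $k$ almost surely beats model $j$ infinitely often. For $l\in K_*$, Proposition~\ref{prop:value} and (R2) give $T_{l,n}-T_{j,n}=O(\sqrt{nL_n})$. Every model other than $k$ and $j$ thus eventually loses to $j$. Hence $\widehat q_n=q_k$ infinitely often, and (a) fails.\qed

\subsection{Proofs of Corollaries~\ref{cor:minimal} and~\ref{cor:bic}}

Almost surely, the selected model lies in $K_*$ for all large $n$. For such $n$, if $ng_*(S_n)<b_n$, then each member of $K_+$ loses to some member of $K_0$, so $\widehat q_n=q_*$. If the weights are fully separating and $ng_*(S_n)>b_n\ge0$, then some member of $K_+$ beats all members of $K_0$, so $\widehat q_n>q_*$. Both corollaries now follow from Theorem~\ref{thm:lil} applied to $g_*$.\qed

\subsection{Proof of Theorem~\ref{thm:efa}}

If $K_+=\varnothing$, consistency follows from Theorem~\ref{thm:main}. Otherwise $q_*<q_{\max}\le p$. Take $j\in K_0$ and $\Sigma=\Lambda\Lambda^\top+\Psi\in\GG_j$. This representation is admissible in the dense model of order $q_{\max}$, and $\Sigma$ is optimal there too. Within that model we may rotate $\Lambda$ and delete zero columns. We may thus assume that $\Lambda$ has full column rank, possibly zero, and fewer than $q_{\max}$ columns. The gradient of $-2Q_{\Sigma_0}$ at $\Sigma$ is
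\[
G=\Sigma^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}.
\]

\paragraph{The loading bound is inactive.}
Suppose that $\|\Lambda\|_F=M$. The Lagrange condition gives $G\Lambda=-\nu\Lambda$ for some $\nu\ge0$. With $B=\Sigma^{-1}\Lambda$, this reads $\Sigma_0B=(I+\nu\Sigma)\Lambda$. Since $\Sigma\succeq\Lambda\Lambda^\top$,
\[
B^\top\Sigma_0B=\Lambda^\top\Sigma^{-1}\Lambda+\nu\Lambda^\top\Lambda\preceq I+\nu\Lambda^\top\Lambda .
\]
The matrix $\Sigma_0-\Sigma_0B(B^\top\Sigma_0B)^{-1}B^\top\Sigma_0$ is positive semidefinite. It is nonzero because $B$ has rank less than $p$. Using $(I+\nu\Sigma)^2\succeq I+\nu\Sigma\succeq I+\nu\Lambda\Lambda^\top$, we get
\begin{align*}
\tr\Sigma_0&>\tr\{(I+\nu\Lambda^\top\Lambda)^{-1}\Lambda^\top(I+\nu\Sigma)^2\Lambda\}\\
&\ge\tr\{(I+\nu\Lambda^\top\Lambda)^{-1}\Lambda^\top(I+\nu\Lambda\Lambda^\top)\Lambda\}=\tr(\Lambda^\top\Lambda)=M^2 .
\end{align*}
This contradicts the hypothesis, so $\|\Lambda\|_F<M$.

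\paragraph{Identification of the optimum.}
Varying $\Lambda$ gives $G\Lambda=0$. Appending a column $\sqrt t\,b$, with $b\in\R^p$ arbitrary and $t\downarrow0$, gives $G\succeq0$. Moving $\Psi$ towards $\plo I$ gives $\tr\{G(\Psi-\plo I)\}\le0$. Both factors are positive semidefinite, so $G(\Psi-\plo I)=0$. Hence $G\Sigma=\plo G$.

Put $N=\Sigma-\Sigma_0=\Sigma G\Sigma=\plo^2G$. Then $\Sigma_0-\plo I=(\Sigma-\plo I)-N$ is a difference of positive semidefinite matrices whose product is zero. Therefore $\Sigma-\plo I=(\Sigma_0-\plo I)_+$, that is, $\Sigma=\Sigma_*$.

\paragraph{The margin and the constant.}
Every candidate matrix $\Sigma'$ satisfies $\tr\{N(\Sigma'^{-1}-\Sigma_*^{-1})\}\le0$. If $\plo=0$, this holds because $N=0$. Otherwise it follows from $N\Sigma_*^{-1}=N/\plo$ and $\Sigma'^{-1}\preceq I/\plo$. Consequently, for every $H\in\mathbb S^p$,
\begin{equation}\label{eq:compare}
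Q_{\Sigma_0+H}(\Sigma')-Q_{\Sigma_0+H}(\Sigma_*)\le Q_{\Sigma_*+H}(\Sigma')-Q_{\Sigma_*+H}(\Sigma_*).
\end{equation}
Write $\KL(S,\Sigma')=Q_S(S)-Q_S(\Sigma')$ for the Gaussian divergence. It is positive unless $S=\Sigma'$. As $S$ and $\Sigma'$ tend to $\Sigma_*$, Taylor expansion gives
\begin{equation}\label{eq:KL}
\KL(S,\Sigma')=\big(\tfrac14+o(1)\big)\|\Sigma_*^{-1/2}(S-\Sigma')\Sigma_*^{-1/2}\|_F^2 .
\end{equation}
For $H=0$, the right side of \eqref{eq:compare} is $-\KL(\Sigma_*,\Sigma')$. This proves (M2) and (M3) with $\GG_*=\{\Sigma_*\}$.

Put $\|H\|_0=\|\Sigma_0^{-1/2}H\Sigma_0^{-1/2}\|_F$. For $k,j\in K_*$, we have $\Sigma_*\in\FF_j$ and $\Sigma_*\succeq\Sigma_0$. By \eqref{eq:compare} and \eqref{eq:KL},
\[
(v_k-v_j)(\Sigma_0+H)\le\KL(\Sigma_*+H,\Sigma_*)\le\big(\tfrac14+o(1)\big)\|H\|_0^2 .
\]
The map $Ju=\Sigma_0^{-1/2}(A_2u)\Sigma_0^{-1/2}$ is such that $JJ^*$ is the covariance operator of $\widetilde X\widetilde X^\top$. Hence $\max_{u\in\UU}\|A_2u\|_0^2=2\omega$. The second-order gain of $(v_k-v_j)_+$ is thus at most $\omega/2$ on $\UU$, and $\kappa_{kj}\le\omega$. Theorem~\ref{thm:main} gives the last assertion.\qed

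\subsection{Proof of Corollary~\ref{cor:dense}}

For $q>q_*$ we have $d_q-d_{q_*}\ge p-q_*$, with equality when $q=q_*+1$. If $K_+\ne\varnothing$, then $p-q_*\ge2$. Part (i) follows from Theorem~\ref{thm:efa}.

For (ii), index the models by their orders and write $q=q_*$. Here $\Sigma_*=\Sigma_0$, and the preceding proof gives $\kappa(g_*)\le1/(p-q)$. Let $\mathcal V$ be the linear space of matrices $\Lambda_0B^\top+B\Lambda_0^\top+\Delta$, where $B\in\R^{p\times q}$ and $\Delta$ is diagonal or scalar according to the error type. Its dimension is at most $d_q<p(p+1)/2$.

For each $i$, choose disjoint sets $I_1,I_2$ of $q$ rows, not containing $i$, on which $\Lambda_0$ is nonsingular. Let $\Sigma=L+\Psi\in\FF_q$ be near $\Sigma_0$, with $L=\Lambda\Lambda^\top$. Since $L$ has rank at most $q$ and agrees with $\Sigma$ off the diagonal,
\[
L_{ii}=\Sigma_{i,I_2}(\Sigma_{I_1,I_2})^{-1}\Sigma_{I_1,i}.
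\]
Hence $L-\Lambda_0\Lambda_0^\top=O(\|\Sigma-\Sigma_0\|_F)$. The symmetric matrices of rank $q$ form a smooth manifold, with tangent space $\{\Lambda_0B^\top+B\Lambda_0^\top\}$ at $\Lambda_0\Lambda_0^\top$. Therefore
\begin{equation}\label{eq:tangent}
\dist(\Sigma-\Sigma_0,\mathcal V)=O(\|\Sigma-\Sigma_0\|_F^2).
\end{equation}

Choose $b$ with $bb^\top\notin\mathcal V$. Let $H$ be the component of $bb^\top$ orthogonal to $\mathcal V$ for the norm $\|\cdot\|_0$, and scale $b$ so that $\|H\|_0^2=2$. Write $H=bb^\top+\Lambda_0B^\top+B\Lambda_0^\top+\Delta$. The loadings $[\Lambda_0+tB,\sqrt t\,b]$ and errors $\Psi_0+t\Delta$ are admissible for small $t>0$. Thus $\FF_{q+1}$ contains a matrix $\Sigma_0+tH+O(t^2)$.

By \eqref{eq:KL}, for $q'\ge q$ and $S\to\Sigma_0$,
\[
Q_S(S)-v_{q'}(S)=\tfrac14\dist_0(S,\FF_{q'})^2+o(\|S-\Sigma_0\|_0^2),
\]
where $\dist_0$ refers to $\|\cdot\|_0$. Together with \eqref{eq:tangent}, this gives
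\[
h_{g_*}(u)\ge\frac{\dist_0(A_2u,\mathcal V)^2-\|A_2u-H\|_0^2}{4(p-q)},\qquad u\in\UU .
\]
For Gaussian data $JJ^*$ is twice the identity, so $A_2u=H$ for some $u\in\UU$. The right side is continuous and equals $1/\{2(p-q)\}$ at that point. Nonempty open subsets of $\UU$ have infinite $\HH^{D-3}$ measure, so $\kappa(g_*)\ge1/(p-q)$.\qed

\subsection{Proof of Proposition~\ref{prop:example}}

\paragraph{Reduction to the blocks.}
Let $S$ be near $\Sigma_0$, with diagonal blocks $S^{(1)},\dots,S^{(4)}$. By the proof of Proposition~\ref{prop:value}, the maximizers for $M=\infty$ have uniformly bounded loadings. A large finite $M$ therefore has no effect. The last variable carries no loading, so in both models
\[
\frac{\partial}{\partial\psi}\{-2Q_S(\Lambda\Lambda^\top+\psi I)\}\le\frac p\psi-\frac{S_{pp}}{\psi^2}<0\qquad\text{for }\tfrac12\le\psi\le1 .
\]
Hence $\psi=1$ at the optimum, and the criterion separates over the blocks.

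Put $\chi(x)=x-1-\log x$. Consider a block with data matrix $B$ and a fixed positive definite covariance $\Psi$. Adding the best single factor lowers $-2Q_B$ by $\chi(\max\{1,\lambda_{\max}(\Psi^{-1}B)\})$. This is the formula of \citet{TB} with known noise variance, applied after whitening by $\Psi$. The factor on block 3 thus contributes nothing, and
\begin{equation}\label{eq:blocks}
2(v_2-v_1)(S)=\Phi(S^{(1)})-\big\{\chi(\lambda_{\max}(S^{(2)}))-\chi(S^{(2)}_{11})\big\},
\end{equation}
where
\begin{gather*}
\Phi(B)=F_B(1)-\min_{y\ge1}F_B(y),\qquad F_B(y)=\log y+B_{11}/y-\chi(\vartheta),\\
\vartheta=\lambda_{\max}\big(\diag(y,1,1)^{-1}B\big).
\end{gather*}

\paragraph{The first block.}
For $B=B_0$, the eigenvalue $\vartheta$ is the unique root above $10/3$ of
\[
\vartheta y=f(\vartheta),\qquad f(\vartheta)=2+\frac2{3\vartheta-10}+\frac2{\vartheta-2},
\]
and it is simple. As $y$ increases from $1$ to $\infty$, the variable $w=4-\vartheta$ increases from $0$ to $2/3$, with $dy/dw=3/4$ at $w=0$. Substitution gives $F_{B_0}=\log f(\vartheta)+2\vartheta/f(\vartheta)-\vartheta+1$, and differentiation gives
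\[
\frac{dF_{B_0}}{dw}=\frac{8w^2(4-3w)}{(8-12w+3w^2)^2(2-3w)(2-w)} .
\]
This is positive on $(0,2/3)$ and has a double zero at $0$. Thus $y=1$ is the unique minimizer, and $F_{B_0}$ grows cubically from it. In particular $\Phi(B_0)=0$, so both models are optimal.

For small $H\in\mathbb S^3$ and $x\ge0$, Taylor expansion gives
\begin{equation}\label{eq:cubic}
F_{B_0+H}(1+x)-F_{B_0+H}(1)=\alpha x^3-\ell(H)x+O\big(x^4+\|H\|_Fx^2+\|H\|_F^2x\big),
\end{equation}
with $\alpha>0$ and $\ell$ linear. To see that $\ell\ne0$, note that $F_B'(1)=1-B_{11}+(\vartheta-1)b_1^2$, where $b$ is the leading unit eigenvector of $B$. At $B_0$ this vector is not along the first axis, so there is $z\perp b$ with $z_1\ne0$. Adding a small multiple of $zz^\top$ to $B_0$ changes neither $\vartheta$ nor $b$. Hence $\ell(zz^\top)=z_1^2>0$.

As $y\to\infty$, $F_B(y)\to\infty$ uniformly for $B$ near $B_0$. The minimizing $x$ therefore tends to zero with $H$. At the minimizer the left side of \eqref{eq:cubic} is nonpositive, which forces $x^2=O(\|H\|_F)$. The remainder is $O(\|H\|_F^2)$ in that range. Minimizing the cubic, we obtain for some $\beta>0$
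\begin{equation}\label{eq:Phi}
\Phi(B_0+H)=\beta\,\ell(H)_+^{3/2}+O(\|H\|_F^2).
\end{equation}

\paragraph{The second-order gain.}
Here $g_*=(v_2-v_1)_+/2$. For $u\in\UU$ write $H=A_2u$, and let
\[
\mathcal Z=\{u\in\UU:\lambda_{\max}(H^{(2)})=H^{(2)}_{11}\}.
\]
Membership means that $H^{(2)}_{1i}=0$ for $2\le i\le r$, and that $H^{(2)}_{11}$ is at least as large as the other eigenvalues. For Gaussian data $A_2$ is surjective. Thus $\mathcal Z$ is closed and has codimension $r-1$, and $\mathcal Z\cap\{\ell(H^{(1)})>0\}$ has the same codimension.

Evaluate \eqref{eq:blocks} at $S(tu)$. Near a direction outside $\mathcal Z$, the term in braces is at least $ct$, while $\Phi=O(t^{3/2})$. Hence $h_{g_*}=0$ on $\UU\setminus\mathcal Z$. On $\mathcal Z$ the term in braces is $O(t^2)$, so \eqref{eq:Phi} gives $h_{g_*}=\infty$ on $\mathcal Z\cap\{\ell(H^{(1)})>0\}$. Therefore $e(g_*)=r-1$. If $r\ge4$, then $\HH^{D-3}(\mathcal Z)=0$ and $\kappa(g_*)=0$.

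Finally, $\GG_2$ is a single matrix. In $\GG_1$, the loading on block 2 can be any unit vector, and the other blocks agree with those of $\GG_2$. Thus (M2) holds exactly when $r=1$. The three assertions follow from Corollaries~\ref{cor:minimal} and~\ref{cor:bic}.\qed

\begin{thebibliography}{99}\small

\bibitem[Anderson and Rubin(1956)]{AR}
Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 5, 111--150.

\bibitem[Bai and Ng(2002)]{BaiNg}
Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.

\bibitem[Bai et~al.(2018)]{BCF}
Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. \emph{Ann. Statist.} 46, 1050--1076.

\bibitem[Burer and Monteiro(2003)]{BM}
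Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 329--357.

\bibitem[Drton(2009)]{Drton}
Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.

\bibitem[Drton et~al.(2025)]{DrtonFA}
Drton, M., Gross, E., Kosta, D., Leykin, A., McCormack, A., Sullivant, S. and Windisch, D. (2025). Singular learning theory for factor analysis. arXiv:2511.15419.

\bibitem[Drton et~al.(2026)]{DMW}
Drton, M., McCormack, A. and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

\bibitem[Drton and Plummer(2017)]{DP}
Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. \emph{J. R. Stat. Soc. B} 79, 323--380.

\bibitem[Dvoretzky and Erd\H{o}s(1951)]{DE}
Dvoretzky, A. and Erd\H{o}s, P. (1951). Some problems on random walk in space. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 353--367.

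\bibitem[Gassiat and van Handel(2013)]{GvH}
Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59, 1115--1128.

\bibitem[Hannan and Quinn(1979)]{HQ}
Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. \emph{J. R. Stat. Soc. B} 41, 190--195.

\bibitem[Keribin(2000)]{Keribin}
Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A} 62, 49--66.

\bibitem[Kurdyka(1992)]{Kurdyka}
Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Math. 1524, 316--322.

\bibitem[Leroux(1992)]{Leroux}
Leroux, B. G. (1992). Consistent estimation of a mixing distribution. \emph{Ann. Statist.} 20, 1350--1360.

\bibitem[Mendes(2026)]{Mendes}
Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

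\bibitem[Nguyen and Hirose(2026)]{NH}
Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

\bibitem[Nishii(1988)]{Nishii}
Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. \emph{J. Multivariate Anal.} 27, 392--403.

\bibitem[Philipp(1979)]{Philipp}
Philipp, W. (1979). Almost sure invariance principles for sums of $B$-valued random variables. In \emph{Probability in Banach Spaces II}, Lecture Notes in Math. 709, 171--193.

\bibitem[Schwarz(1978)]{Schwarz}
Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.} 6, 461--464.

\bibitem[Sin and White(1996)]{SW}
Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. \emph{J. Econometrics} 71, 207--225.

\bibitem[Spitzer(1958)]{Spitzer}
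Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. \emph{Trans. Amer. Math. Soc.} 87, 187--197.

\bibitem[Stone(1967)]{Stone}
Stone, C. (1967). On local and ratio limit theorems. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 2(2), 217--224.

\bibitem[Strassen(1964)]{Strassen}
Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete} 3, 211--226.

\bibitem[Tipping and Bishop(1999)]{TB}
Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. \emph{J. R. Stat. Soc. B} 61, 611--622.

\bibitem[van den Dries and Miller(1996)]{DM}
van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 497--540.

\bibitem[Vuong(1989)]{Vuong}
Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} 57, 307--333.

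\bibitem[Zhao et~al.(1986)]{ZKB}
Zhao, L. C., Krishnaiah, P. R. and Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. \emph{J. Multivariate Anal.} 20, 1--25.

\end{thebibliography}
\end{document}
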